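# The price of sparsistency for $\ell_1$-penalized M-estimators: sharp exponential bounds for Fisher-consistent convex losses in the logistic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian predictors and a single-index response, least squares, logistic regression and the linear SVM share one irrepresentable condition. We ask what is gained by a convex loss that is an arbitrary function of the observation and the parameter. We work in the logistic model with Gaussian predictors, and require the loss to remain Fisher consistent under small shifts of the predictor mean. Such a loss can always remove the irrepresentable condition, but the price can be exponential in the dimension.

Consider $m$ independent blocks of predictors, each violating the condition in the same way. A loss whose variance inflation at the null model is $V$ restores the condition in only $O(1+\log V)$ blocks, at any fixed signal. For weak signals we also find the exact sample size. Suppose that there are many additional noise predictors and that the estimate must lie within $o(m^{-1/2})$ of the truth. The best probability of sign recovery over all these losses and their regularization paths, averaged over the active block, is then asymptotically $\min\{1,(\log n)/(mI)\}$ for an explicit constant $I$. Observation weights computed from the entire design matrix do no better.

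## 1 Introduction

Given independent observations $(X_i,Y_i)$ with $X_i\in\mathbb R^p$, a sparse model is commonly fitted by computing

$$
\hat\theta(\lambda)=(\hat\alpha,\hat\beta)\in\operatorname*{arg\,min}_{t=(a,b)\in\mathbb R^{1+p}}\Big[\frac1n\sum_{i=1}^nL(X_i,Y_i,t)+\lambda\|b\|_1\Big].\tag{1}
$$

For squared error, recovery of the signs of the true coefficients is governed by the irrepresentable condition (Zhao and Yu, 2006; Zou, 2006; Wainwright, 2009). Rocha, Wang and Yu (2009) derive a generalized irrepresentability (GI) condition for convex losses, and Lee, Sun and Taylor (2015) extend the theory to other penalties.

Two observations of Rocha, Wang and Yu motivate this paper. First, the GI condition involves the Hessian of the risk but not the variance of the score. Second, for Gaussian predictors and a single-index response, it reduces to the least squares condition whenever the loss is a suitably regular function of $Y$ and $a+b^TX$ (their Theorem 6 and Corollary 7). Their general theory allows many more losses than this reduction covers. One may therefore hope to design a loss with a better Hessian and an acceptable variance.

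Known remedies for a failed irrepresentable condition leave the class (1). They change the penalty (Zou, 2006; Loh and Wainwright, 2017) or mix the observations (Jia and Rohe, 2015). The lower bounds that we know for whole families of penalized estimates keep squared error and vary the penalty (Zhang, Wainwright and Jordan, 2017; Bellec, 2018; Kelner et al., 2021; Celentano and Montanari, 2022). We keep the $\ell_1$ penalty and vary the loss. Throughout, the model is logistic, the predictors are Gaussian, and the loss is convex and Fisher consistent under small shifts of the predictor mean.

Our first result describes all such losses. Each multiplies the logistic score by a nonnegative weight, which can vary only slowly with the fitted value. For losses of the fitted value alone, this is the theory of convex proper losses (Buja, Stuetzle and Shen, 2005; Reid and Williamson, 2010). Dimitriadis, Fissler and Ziegel (2024) obtain related characterizations of M-estimators. Here, dependence on $t$ only through the fitted value is a conclusion.

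Our second result ties the Hessian to the variance. Changing the effective covariance at the null model inflates the variance by at least a constant times the exponential of a Kullback–Leibler divergence. This exponent is sharp unless the new covariance is nearly singular. In a design with many independent violations, the costs multiply.

Our third and main result is the exact recovery curve stated in the abstract. It concerns weak signals and estimates within a tolerance much larger than the signal. In that setting, every one of these losses can fail on two-sparse signals at any sample size $e^{o(p)}$, although thresholding the maximum likelihood estimate succeeds with $p^4$ observations.

Decorrelating predictors by weighting observations was proposed by Shen et al. (2020). The principle that a change of measure requires about $e^{\mathrm{KL}}$ observations is due to Chatterjee and Diaconis (2018), and a geometric form of it appears in Dyer, Füredi and McDiarmid (1992). We need a version that holds for all weightings simultaneously. We must also exclude recovery through a few heavy observations or a fortunate choice of $\lambda$.

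Section 2 describes the losses, Section 3 treats efficiency, and Section 4 treats sample size. Section 5 discusses the scope of the results. Proofs are in Appendix A.

## 2 Structure of Fisher-consistent convex M-estimators

Write $\pi(u)=1/(1+e^{-u})$ and $\tilde x=(1,x)$, and let $|\cdot|$ be the Euclidean norm. The response $Y\in\{0,1\}$ satisfies

$$
\mathbb P(Y=1\mid X)=\pi(\theta^T\tilde X),\qquad\theta=(\alpha,\beta).\tag{2}
$$

Unless stated otherwise, $X$ has law $P=N(0,\Sigma)$ with $\Sigma$ positive definite.

**Fisher Consistency Assumptions (FA).** There is a neighborhood $U$ of $0\in\mathbb R^p$ such that:

- **F1.** $L(x,y,t)$ is finite, measurable in $x$ and convex in $t$.
- **F2.** If $X\sim N(\mu,\Sigma)$ with $\mu\in U$, then $\mathbb E|L(X,y,t)|<\infty$ for all $y$ and $t$.
- **F3.** For each such $\mu$ and every $\theta$, the risk $\mathbb EL(X,Y,t)$ under (2) is uniquely minimized at $t=\theta$.

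No smoothness is assumed, and the loss may be designed with knowledge of $\Sigma$ and $n$. Examples include the logistic loss, the exponential loss $\exp\{(\frac12-y)t^T\tilde x\}$, and logistic losses with bounded leverage weights depending on $x$.

**Theorem 1.** *Under FA there is a function $w(x,u)\ge0$ such that, for almost every $x$, the loss is differentiable in $t$ and*

$$
\nabla_tL(x,y,t)=w(x,t^T\tilde x)\,\{\pi(t^T\tilde x)-y\}\,\tilde x,\tag{3}
$$

$$
w(x,u)\le e^{|u-v|}w(x,v),\qquad w(x,u)\pi'(u)\le\tfrac12w(x,0)\qquad\text{for all }u,v.\tag{4}
$$

*The Hessian of the risk at $\theta$ is*

$$
H(\theta)=\mathbb E\big[w(X,\theta^T\tilde X)\,\pi'(\theta^T\tilde X)\,\tilde X\tilde X^T\big].
$$

*It is positive definite and continuous in $\theta$.*

## 3 Model selection consistency and efficiency

For a positive definite matrix $S$ and a sign vector $s$ with support $\mathcal A$, define

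$$
\eta_s(S)=1-\|S_{\mathcal A^c\mathcal A}S_{\mathcal A\mathcal A}^{-1}s_{\mathcal A}\|_\infty .
$$

Let $S_L(\theta)$ be the covariance of $X$ under the law proportional to $w(x,\theta^T\tilde x)\pi'(\theta^T\tilde x)P(dx)$. Up to a scalar, this is the Schur complement of the intercept entry in $H(\theta)$. The *GI index* of the loss is

$$
\eta_L(\theta)=\eta_{\operatorname{sign}\beta}(S_L(\theta)).
$$

This is the index of Rocha, Wang and Yu, with the intercept eliminated from both Hessian factors. In the theory cited above, a positive index is the sufficient condition for sign recovery by consistent estimates, and a nonnegative index is the necessary one.

The GI condition can always be met. Multiply the logistic loss by the density ratio of $N(0,c\,\mathrm{Id})$ to $P$, which is bounded for small $c$. The weighted predictors are independent, so $\eta_L(\theta)=1$ for every sparse $\theta$.

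To measure the cost, let $J(\theta)$ be the covariance of the score. Define the *variance inflation* at the null model by

$$
V(L)=\max_{v\ne0}\frac{v^TH(0)^{-1}J(0)H(0)^{-1}v}{4\,v^T\operatorname{diag}(1,\Sigma)^{-1}v},
$$

with $V(L)=\infty$ if $J(0)$ is not finite. The denominator is the asymptotic variance of maximum likelihood. Also put

$$
D(S)=\mathrm{KL}\big(N(0,S)\,\|\,N(0,\Sigma)\big)=\tfrac12\{\operatorname{tr}(\Sigma^{-1}S)-p-\log\det(\Sigma^{-1}S)\}.
$$

**Theorem 2.** *Let $\Sigma$ and $S$ be any positive definite $p\times p$ matrices.*

*a) Every loss satisfying FA with $S_L(0)=S$ has $V(L)\ge\frac{\sqrt e}{2}\,e^{D(S)}$.*

*b) For each $\varepsilon>0$, some loss satisfying FA has $S_L(0)=S$ and*

$$
V(L)\le C_\varepsilon\,e^{(1+\varepsilon)D(S)}\max\{1,\lambda_{\max}(S^{-1}\Sigma)\},
$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

### 3.1 Designs with many violations of the GI condition

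The loss is chosen before the support is known, so it must repair every violation that might turn out to matter.

**Block Assumptions (BA).**

- **B1.** $X$ consists of $m$ independent blocks $X^1,\dots,X^m$ with a fixed nondegenerate law $P_0=N(0,\Sigma_0)$ on $\mathbb R^{q+1}$, together with $p_0\ge0$ further independent $N(0,1)$ predictors.
- **B2.** Write a block as $(X_A,X_*)$, where $X_A\sim N(0,\Sigma_A)$ and $X_*=\gamma^TX_A+\xi$, with $\xi\sim N(0,\tau^2)$ independent of $X_A$. For a fixed $s\in\{-1,1\}^q$, we have $\eta_0:=1-|\gamma^Ts|<0$.

A signal is *in block $k$* if $\beta$ has signs $s$ on $X_A^k$ and vanishes elsewhere.

**Lemma 3.** *Among block covariances $S_0$ with $\eta_{(s,0)}(S_0)\ge0$, the minimum of $\mathrm{KL}(N(0,S_0)\|P_0)$ is*

$$
I=\frac12\log\Big(1+\frac{\eta_0^2}{\tau^2\,s^T\Sigma_A^{-1}s}\Big).\tag{5}
$$

*The infimum under the strict inequality is the same.*

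For example, take two independent standard predictors and a third with unit variance and correlation $0.7$ with each. With $s=(1,1)$ we get $\eta_0=-0.4$, $\tau^2=0.02$ and $e^I=\sqrt5$.

**Corollary 4.** *Assume FA and BA. If each block has signals arbitrarily close to $\theta=0$ with $\eta_L(\theta)\ge0$, then $V(L)\ge\frac{\sqrt e}2e^{mI}$. Conversely, for each $\varepsilon>0$, some loss satisfying FA has $\eta_L(\theta)>0$ at all sufficiently small signals in every block, and $V(L)\le Ce^{(1+\varepsilon)mI}$. The constant $C$ does not depend on $m$ or $p_0$.*

The exponential price persists at signals of fixed size.

**Theorem 5.** *Assume FA and BA. Fix $\alpha\in\mathbb R$ and $\beta_0\in\mathbb R^q$ with signs $s$. Let $\theta_k$ have intercept $\alpha$, coefficients $\beta_0$ on $X_A^k$, and zeros elsewhere. Then*

$$
\#\{k:\eta_L(\theta_k)\ge0\}\le C\{1+\log V(L)\},
$$

*where $C$ depends only on $\Sigma_0$, $\alpha$ and $\beta_0$.*

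The order is optimal. Applying the Gaussian density ratio above to $j$ blocks repairs those blocks with $V(L)=e^{O(j)}$.

## 4 Application to sign recovery: the exact sample size

An asymptotic variance can be driven by events too rare to occur in the sample. We therefore study (1) directly, allowing the loss to change with $n$ and the value of $\lambda$ to be chosen by an oracle.

**Scaling Assumptions (SA).** As $m\to\infty$:

- **S1.** $(\log n)/m\to\kappa\in[0,\infty)$.
- **S2.** $p_0/m\to\infty$ and $\log p_0=o(m)$.
- **S3.** The signal size $\delta>0$ and the tolerance $\rho$ satisfy $\delta=o(\rho)$, $\rho=o(m^{-1/2})$ and $\log(1/\delta)=o(m)$.

Let $\theta_k$ now have intercept zero, coefficients $\delta s$ on $X_A^k$, and zeros elsewhere. Let $E_k$ be the event that, for some $\lambda>0$, some minimizer in (1) has all slope signs correct and satisfies $|\hat\theta-\theta_k|\le\rho$. Define

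$$
\Pi(L)=\frac1m\sum_{k=1}^m\mathbb P_{\theta_k}(E_k).
$$

**Theorem 6.** *Under BA and SA,*

$$
\sup_{L\text{ satisfying FA}}\Pi(L)\longrightarrow\min\{1,\kappa/I\}.
$$

*The limit is unchanged if the terms of (1) may also be multiplied by arbitrary nonnegative weights computed from $(X_1,\dots,X_n)$.*

The success probability thus grows only linearly in $\log n$. In the example above, reliable recovery requires $5^{m/2+o(m)}$ observations, and that many suffice.

**Corollary 7.** *Let $p\to\infty$ and $\log n=o(p)$. There are Gaussian designs with unit variances and condition number below $200$ that have the following property. For every sequence of losses satisfying FA, there are two-sparse signals with nonzero entries $1/p$ for which, with probability tending to one, no point of the path is both sign-correct and within $p^{-1/2}$ of the truth.*

This follows from the example with $\delta=1/p$, $\rho=p^{-1/2}$ and any $m$ satisfying $\log(np)\ll m\ll p$. In comparison, maximum likelihood has error $O_P(\sqrt{p/n})$ when $n=p^4$ (He and Shao, 2000). Thresholding it at $1/(2p)$ meets both requirements.

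## 5 Discussion and concluding remarks

Within the class FA, the choice of loss can overcome the Gaussian equivalence found by Rocha, Wang and Yu. In block designs, however, the costs of the individual repairs multiply.

Convexity enters through the sign of the weights. Let $r$ be a bounded density ratio of centered Gaussians that repairs one block, and multiply the logistic loss by the signed weight $1+\sum_k\{r(x^k)-1\}$. The true parameter remains a stationary point of the risk, and the Hessian at zero is repaired in all blocks. The weight has fourth moment $O(m^2)$, so the variance inflation is only $O(m)$.

Our results have two main limitations. First, they use exact Fisher consistency under mean shifts. They do not cover deliberately biased losses, or losses valid for one fully known predictor distribution. Nor do they cover weighted hinge losses, although the ordinary SVM is covered by the original equivalence. Second, Theorem 6 requires weak signals and the tolerance in S3. At fixed signals we bound only the GI index, which does not describe the path at nonvanishing penalties.

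## A Proofs of theoretical results

We repeatedly use superadditivity: the divergence of a law from a product measure is at least the sum of the divergences of its marginals.

### A.1 Proof of results in Section 2

**Proof of Theorem 1.** Finite convex functions are differentiable almost everywhere. By Fubini's theorem, there is a countable dense set $\Theta_0$ such that $L(x,y,\cdot)$ is differentiable at each point of $\Theta_0$ for almost every $x$. Put

$$
C_x(u,t)=\pi(u)L(x,1,t)+\{1-\pi(u)\}L(x,0,t).
$$

For $\theta\in\Theta_0$, let $g(x)=\nabla_tC_x(\theta^T\tilde x,t)|_{t=\theta}$. Monotonicity of difference quotients and F2 justify differentiation under the expectation. Hence F3 gives $\mathbb Eg(X)=0$ under $N(\mu,\Sigma)$ for all $\mu\in U$. This family is complete, so $g=0$ almost everywhere.

Thus, for almost every $x$, each $\theta\in\Theta_0$ minimizes $C_x(\theta^T\tilde x,\cdot)$. By continuity, the same holds for every $\theta$. It follows that $C_x(u,\cdot)$ is constant on the hyperplane $\{t:t^T\tilde x=u\}$. A finite convex function that is constant on a line is constant on all parallel lines. Using two values of $u$, we obtain $L(x,y,t)=\ell_y(t^T\tilde x)$ for convex functions $\ell_0,\ell_1$ depending on $x$.

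The identity $\pi\ell_1'+(1-\pi)\ell_0'=0$ holds almost everywhere. By one-sided continuity, it holds everywhere for both left and right derivatives. The jumps of the derivatives are nonnegative, so they all vanish. With $w=\ell_0'-\ell_1'$, we get $\ell_0'=\pi w$ and $\ell_1'=-(1-\pi)w$, which is (3).

For $u>v$, convexity gives

$$
\frac{\pi(v)}{\pi(u)}\,w(v)\le w(u)\le\frac{1-\pi(v)}{1-\pi(u)}\,w(v).
$$

These inequalities are incompatible with $w(v)<0$. They imply the first part of (4), because $\log\pi$ and $\log(1-\pi)$ are $1$-Lipschitz. The second part follows from the monotonicity of $(1-\pi)w$ for $u\ge0$, and of $\pi w$ for $u\le0$.

Finally, $w(x,0)$ is bounded by a sum of finitely many terms $|L(x,y,t)|$. By F2, $\mathbb E[w(X,0)e^{\varepsilon|X|}]<\infty$ for some $\varepsilon>0$. The gradient of the risk is

$$
\mathbb E\big[w(X,t^T\tilde X)\{\pi(t^T\tilde X)-\pi(\theta^T\tilde X)\}\tilde X\big].
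$$

By (4), the integrand has norm at most $|t-\theta|\,w(X,0)|\tilde X|^2e^{|t-\theta||\tilde X|}$. Dominated convergence gives the formula for $H$ and its continuity. Uniqueness in F3 implies that $w(\cdot,0)>0$ on a set of positive measure, so $H$ is positive definite. ∎

### A.2 Proof of results in Section 3

**Proof of Theorem 2.** Write $w=w(X,0)$ and normalize so that $\mathbb Ew=1$. With $M=\mathbb E[w\tilde X\tilde X^T]$, the sandwich covariance at zero is $4M^{-1}\mathbb E[w^2\tilde X\tilde X^T]M^{-1}$.

*a)* Let $Q=wP$ have mean $\mu$, and put $z=\mu^T\Sigma^{-1}\mu$. Taking $v=(1,\mu)$, the first column of $M$, gives $V(L)\ge\mathbb Ew^2/(1+z)$. Jensen's inequality and the maximum entropy property of the Gaussian give

$$
\log\mathbb Ew^2\ge\mathrm{KL}(Q\|P)\ge D(S)+z/2.
$$

The claim follows from $e^{z/2}/(1+z)\ge\sqrt e/2$. Since $\log(1+2y)\le y/2+1$ for $y\ge0$, the same inequalities also give

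$$
\log\mathbb Ew^2\le2\log V(L)+2.\tag{A-1}
$$

*b)* We first show that for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that

$$
\mathbb P(0<G<\varepsilon)\ge c_\varepsilon\tag{A-2}
$$

for every $G=\sum_ja_j(g_j^2-1)$ of variance one, where the $g_j$ are independent standard normals.

Take any sequence of such forms and order the coefficients by magnitude. A subsequence converges in law to $\sum_ja_j^*(g_j^2-1)+a_0g_0$, which has variance one; the normal term comes from Lindeberg's theorem. It suffices to show that this limit charges $(0,\varepsilon)$. This is clear if $a_0\ne0$. Otherwise $a_1^*\ne0$, and the first term has positive density on a half-line containing zero in its interior. The independent remainder is centered, so it is nonnegative with positive probability and nonpositive with positive probability. This proves (A-2).

Change coordinates so that $\Sigma=\mathrm{Id}$. For $W\ge1$, the set

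$$
\mathcal C_W=\{\mathbb E[wXX^T]:0\le w\le W,\ \mathbb Ew=1\}
$$

is convex and compact. If $S\notin\mathcal C_W$, there is a nonzero quadratic form $F=X^TBX$ such that $f:=\operatorname{tr}(BS)>\mathbb E[wF]$ for all these weights. Testing the constant weight and the normalized indicator of $\{F\ge f\}$ gives

$$
f>\mathbb EF,\qquad\mathbb P(F\ge f)<1/W.
$$

Choose $h>0$ so that the Gaussian law $Q_h\propto e^{hF}P$ gives $F$ mean $f$. Such an $h$ exists. If $B$ has a positive eigenvalue, the tilted mean increases to infinity. Otherwise it increases to zero, and $f<0$.

Let $S_h$ be the covariance of $Q_h$. The variational formula for divergence gives

$$
D(S_h)=hf-\log\mathbb Ee^{hF}\le D(S).
$$

Under $Q_h$, the standard deviation of $hF$ is $\|S_h-\mathrm{Id}\|_F/\sqrt2\le C\{1+D(S)\}$. Here we applied $(x-1)^2\le C(d+d^2)$, with $d=x-1-\log x$, to each eigenvalue. Changing measure and using (A-2),

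$$
\mathbb P(F\ge f)\ge c_\varepsilon\exp[-D(S)-C\varepsilon\{1+D(S)\}].
$$

After rescaling $\varepsilon$, we conclude that $S\in\mathcal C_W$ for $W=C_\varepsilon e^{(1+\varepsilon)D(S)}$. Symmetrize the corresponding weight under $x\mapsto-x$ and multiply the logistic loss by it. Then FA holds, $M=\operatorname{diag}(1,S)$, and the sandwich covariance is at most $4WM^{-1}$. ∎

**Proof of Lemma 3.** Parametrize $S_0$ by its active covariance $S_A$, its regression slope $\gamma-\Delta$ and its residual variance. By the chain rule for divergence, the best residual variance is $\tau^2$. The divergence is then

$$
\mathrm{KL}\big(N(0,S_A)\|N(0,\Sigma_A)\big)+\Delta^TS_A\Delta/(2\tau^2).
$$

Its minimum over $S_A$ is $\frac12\log(1+\Delta^T\Sigma_A\Delta/\tau^2)$, attained at $S_A^{-1}=\Sigma_A^{-1}+\Delta\Delta^T/\tau^2$. The constraint forces $|\Delta^Ts|\ge|\eta_0|$. The Cauchy–Schwarz inequality gives (5), with equality for a suitable $\Delta\propto\Sigma_A^{-1}s$. Slightly enlarging this $\Delta$ makes the constraint strict. ∎

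**Proof of Corollary 4.** By continuity of $H$, every diagonal block of $S_L(0)$ satisfies the constraint in Lemma 3. Superadditivity gives $D(S_L(0))\ge mI$, and Theorem 2(a) applies. For the converse, apply Theorem 2(b) to a block diagonal $S$ whose blocks are nearly optimal and satisfy the constraint strictly. Leave the other predictors unchanged, and use continuity again. ∎

**Proof of Theorem 5.** Put $c(u)=\mathbb Ew(X,u)$ and normalize so that $c(0)=1$. Let $Q_u=w(\cdot,u)P/c(u)$, with block marginals $Q_u^k$. By superadditivity, Jensen's inequality, (4) and (A-1),

$$
\sum_k\mathrm{KL}(Q_u^k\|P_0)\le\log\frac{\mathbb Ew(X,u)^2}{c(u)^2}\le2\log V(L)+2+4|u|.
$$

Enumerate the rationals as $u_1,u_2,\dots$ with $|u_j|\le j$, and set $d_k=\sum_j2^{-j}\mathrm{KL}(Q_{u_j}^k\|P_0)$. Then $\sum_kd_k\le2\log V(L)+10$. It suffices to find $d>0$, depending only on $(\Sigma_0,\alpha,\beta_0)$, such that $d_k<d$ implies $\eta_L(\theta_k)<0$.

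If no such $d$ exists, there is a sequence of dimensions, losses and blocks with $d_k\to0$ and $\eta_L(\theta_k)\ge0$. Put $\bar w(x,u)=\mathbb E[w(X,u)\mid X^k=x]$. Both $\bar w$ and $c$ inherit (4). Along a subsequence, $c$ converges locally uniformly to a positive function $c_\infty$.

Pinsker's inequality gives $\bar w(\cdot,u)\to c_\infty(u)$ in $L^1(P_0)$ for each rational $u$. Let $u(x)=\alpha+\beta_0^Tx_A$. Approximating $u(x)$ on a finite rational grid and using (4), we obtain

$$
\bar w(x,u(x))\to c_\infty(u(x))\quad\text{in }P_0\text{-probability}.
$$

The integrand of the Hessian for this block is bounded by $\bar w(x,0)|\tilde x|^2$. For a small fixed $\varepsilon>0$, the entropy inequality gives

$$
\varepsilon\int_{|x|>T}|\tilde x|^2\,dQ_0^k\le\mathrm{KL}(Q_0^k\|P_0)+\log\int e^{\varepsilon|\tilde x|^2\mathbf 1\{|x|>T\}}dP_0.
$$

Together with the $L^1$ convergence of $\bar w(\cdot,0)$, this proves uniform integrability.

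The block Hessian therefore converges to the one with weight $c_\infty(u(x))\pi'(u(x))$. This weight is a positive function of $x_A$ alone, so the limiting regression slope of $X_*$ on $X_A$ is $\gamma$. Hence $\limsup\eta_L(\theta_k)\le\eta_0<0$, a contradiction. ∎

### A.3 Proof of results in Section 4

The first lemma limits the number of blocks that any diffuse weighting can alter. The second shows that weighting cannot suppress the scores of the noise predictors.

**Lemma 8.** *Let $x_{ig}$, for $i\le n$ and $g\le G$, be independent with a fixed nondegenerate Gaussian law $P_0$. Suppose that $G\to\infty$ and $\log n=O(G)$. For a probability vector $\omega$, let $K_g(\omega)$ be the divergence from $P_0$ of the Gaussian with the same mean and covariance as $\sum_i\omega_i\delta_{x_{ig}}$. For fixed $I'>0$ and any $\bar\omega\to0$,*

$$
\sup_{\|\omega\|_\infty\le\bar\omega}\#\{g:K_g(\omega)>I'\}\le(\log n)/I'+o_P(G).
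$$

*Proof.* Let $z$ denote a vector of first and second moments, $K(z)$ the corresponding divergence, and $z_0$ the moments of $P_0$. For a nondegenerate Gaussian $Q$, the function $f=\log(dQ/dP_0)$ is quadratic. Its mean is therefore an affine function $f[z]$ of the moments. We have $f[z_0]\le0$, and $f[z]=K(z)$ when $Q$ has moments $z$.

Fix $0<I''<I'$. Finitely many half-spaces $\{f[z]>I''\}$ cover the compact set $\{K=I'\}$. They also cover $\{K>I'\}$, because the segment from $z_0$ to any such point crosses $\{K=I'\}$. Add $f=0$ to this finite family.

There are at most $e^{CG}$ ways of assigning a member $f_g$ of the family to each $g$. For each assignment, the variables $F_i=\sum_gf_g(x_{ig})$ are independent and satisfy $\mathbb Ee^{F_i}=1$. Fix $\varepsilon>0$ and an integer $R>C/\varepsilon$. By Markov's inequality and a union bound, the following hold for all assignments, outside an event of probability at most $e^{(C-R\varepsilon)G}+e^{-G}$:

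- Fewer than $R$ of the $F_i$ exceed $\log n+\varepsilon G$.
- None exceeds $\log n+(C+1)G$.

Consequently, for all the weightings considered,

$$
\sum_i\omega_iF_i\le\log n+\varepsilon G+R\bar\omega(C+1)G.
$$

Given $\omega$, assign a function with weighted mean above $I''$ to each $g$ with $K_g(\omega)>I'$, and assign zero to the rest. Letting $\varepsilon\downarrow0$ and $I''\uparrow I'$ proves the claim. ∎

**Lemma 9.** *Let $x_{ig}$, for $i\le n$ and $g\le G$, be independent $N(0,\mathrm{Id}_d)$ vectors, with $d$ fixed, $G\to\infty$ and $\log n=o(G)$. Let $a\in\mathbb R^n$ be a random unit vector that may depend on the array. Let $g$ be uniform and $\epsilon_i$ be independent random signs, all independent of each other, of the array and of $a$. Then $\sum_ia_i\epsilon_ix_{ig}$ converges in law to $N(0,\mathrm{Id}_d)$.*

*Proof.* By the Cramér–Wold device we may take $d=1$. Let $\phi$ clip its argument to $[-T,T]$. For fixed $r$, Hoeffding's inequality and a union bound give

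$$
\max_{i_1,\dots,i_r}\Big|\frac1G\sum_g\prod_{l=1}^r\phi(x_{i_lg})^2-\mathbb E\prod_{l=1}^r\phi(x_{i_l1})^2\Big|=o_P(1).
$$

Condition on the array and on $a$, and expand the moments of $\sum_ia_i\epsilon_i\phi(x_{ig})$. Odd moments vanish. In the moment of order $2r$, only terms with even multiplicities remain. Their coefficients are nonnegative and sum to at most $(2r-1)!!$.

Each moment thus differs by $o_P(1)$ from that of $\sum_ia_i\epsilon_i\phi(x_i')$, where the $x_i'$ are fresh standard normals. Both sums are sub-Gaussian with parameter $T$, so their conditional characteristic functions also differ by $o_P(1)$.

Removing the clipping changes either sum by a term with conditional second moment at most $\mathbb E\{x_1'-\phi(x_1')\}^2+o_P(1)$. For the first sum, this uses Bernstein's inequality and a union bound over $i$. Since $\sum_ia_i\epsilon_ix_i'$ is standard normal, letting $T\to\infty$ completes the proof. ∎

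**Proof of Theorem 6: the upper bound on $\Pi$.** Take any sequence of losses and design-dependent weights. Draw the active block $k$ uniformly and independently of the predictors, and write $E=E_k$.

Let $w_i(u)$ be $w(X_i,u)$ times the additional weight of observation $i$. If all $w_i(0)$ vanish, the empirical loss is constant and $E$ is impossible; in that case replace all $w_i$ by one. Set

$$
\omega_i=\frac{w_i(0)}{\sum_lw_l(0)},\qquad h_i(u)=\frac{w_i(u)}{w_i(0)},\qquad N=|\omega|,
$$

with $h_i=1$ if $\omega_i=0$. The vector $\omega$ is independent of $k$, and each $\log h_i$ is $1$-Lipschitz.

Put $Z_i=(1,X_{i,A}^k)$, and restrict $t$ and $\theta=\theta_k$ to these coordinates. Define

$$
e_i=Y_i-\pi(\theta^TZ_i),\qquad\psi_i(t)=\omega_ih_i(t^TZ_i)\{Y_i-\pi(t^TZ_i)\}.
$$

On $E$, after rescaling $\lambda$, there is $\hat t$ with $|\hat t|\le2\rho$ satisfying the optimality conditions

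$$
\sum_i\psi_i(\hat t)Z_i=\lambda(0,s),\qquad\Big|\sum_i\psi_i(\hat t)X_{ij}\Big|\le\lambda\quad\text{for all }j.\tag{A-3}
$$

All estimates below are uniform over such pairs $(\lambda,\hat t)$.

*i) Expansion of the scores.* Fix $d$. Form $\lfloor p_0/d\rfloor$ disjoint groups of $d$ noise predictors, and choose one group $\mathcal J$ uniformly and independently.

Chernoff's inequality and $\log n=O(m)$ give $\max_im^{-1}\sum_l|X_i^l|^2=O_P(1)$. The same bound holds for averages over the noise groups. Hence $\zeta:=\rho\max_i|Z_i|=o_P(1)$. Let $g_i$ be the constant one, a coordinate of block $k$, or a coordinate in $\mathcal J$. Markov's inequality over the choice of $k$ and $\mathcal J$ gives

$$
\sum_i\omega_ig_i^2=O_P(1),\qquad\sum_i\omega_i^2g_i^2=O_P(N^2).
$$

We claim that, uniformly for $|t|\le2\rho$,

$$
\sum_i\psi_i(t)g_i=\sum_i\omega_ie_ig_i+\frac14\sum_i\omega_i\{1+o_P(1)\}g_iZ_i^T(\theta-t)+o_P(N),\tag{A-4}
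$$

where the inner $o_P(1)$ is uniform in $i$. The first term is $O_P(N)$, by its conditional variance. The second comes from the mean value theorem. The remainder is $\sum_i\omega_ie_ig_i\{h_i(t^TZ_i)-1\}$.

To bound the remainder we use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For independent random signs $\epsilon_i$ and $K$-Lipschitz functions $\phi_i$ vanishing at zero, it states that

$$
\mathbb E\sup_{z\in\mathcal T}\Big|\sum_i\epsilon_i\phi_i(z_i)\Big|\le2K\,\mathbb E\sup_{z\in\mathcal T}\Big|\sum_i\epsilon_iz_i\Big|
$$

for every bounded $\mathcal T\subset\mathbb R^n$. Condition on the predictors, $k$ and $\mathcal J$. Symmetrize the $e_i$, and apply the inequality with $z_i=\omega_ig_it^TZ_i$ and $K=e^{2\zeta}$. The expected supremum of the remainder is at most $8\zeta e^{2\zeta}(\sum_i\omega_i^2g_i^2)^{1/2}$, which proves (A-4).

*ii) The noise predictors.* Generate $Y_i$ and a random sign $\epsilon_i$ from the same uniform variable. The differences $e_i-\epsilon_i/2$ are then conditionally independent and centered, with variance at most $|\pi(\theta^TZ_i)-\frac12|$. This bound is $o_P(1)$ uniformly in $i$. Lemma 9 therefore gives

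$$
T:=N^{-1}\sum_i\omega_ie_iX_{i\mathcal J}\ \xrightarrow{\ d\ }\ N(0,\mathrm{Id}_d/4).
$$

In particular, for every fixed $K$,

$$
\lim_{d\to\infty}\limsup_{m\to\infty}\mathbb P(\|T\|_\infty\le K)=0.\tag{A-5}
$$

*iii) Concentrated weights fail.* By (A-3), $\lambda\le e^{2\zeta}\sum_i\omega_i|Z_i|=O_P(1)$, and this bound does not involve $d$. Applying (A-4) to the coordinates in $\mathcal J$ gives $N\|T\|_\infty\le\lambda+o_P(1)$ on $E$. Since $N\ge\|\omega\|_\infty$, (A-5) shows that $\mathbb P(E,\ \|\omega\|_\infty>c)\to0$ for every $c>0$. There is thus a sequence $\bar\omega\to0$ with

$$
\mathbb P(E,\ \|\omega\|_\infty>\bar\omega)\to0.
$$

*iv) Unrepaired blocks fail.* Fix $0<I'<I$, and let $F=\{\|\omega\|_\infty\le\bar\omega,\ K_k(\omega)\le I'\}$. By step (iii) and Lemma 8,

$$
\mathbb P(E\setminus F)\le\kappa/I'+o(1).
$$

On $F$, the weighted mean and covariance of block $k$ lie in a fixed compact set of nondegenerate values. Thus $M=\sum_i\omega_iZ_iZ_i^T$ and its inverse are bounded. Let $\gamma_\omega$ be the weighted regression slope of $X_*^k$ on $X_A^k$, fitted with an intercept. By Lemma 3 and compactness, $|\gamma_\omega^Ts|\ge1+c$ for a fixed $c>0$.

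On $E\cap F$, equations (A-3) and (A-4) give

$$
\tfrac14M(\theta-\hat t)=\lambda(0,s)+o_P(1)|\theta-\hat t|+O_P(N).\tag{A-6}
$$

Hence $|\theta-\hat t|\le C\lambda+O_P(N)$.

Next apply Lemma 8 to the individual noise predictors, with a small divergence threshold. Since $\log n=o(p_0)$, we have $\max_{j\in\mathcal J}\sum_i\omega_iX_{ij}^2\le2$ on $F$, outside an event of vanishing probability. Equations (A-3) and (A-4) for $j\in\mathcal J$ now yield

$$
\|T\|_\infty\le C\lambda/N+O_P(1)+o_P(1),
$$

where neither $C$ nor the $O_P(1)$ term depends on $d$. By (A-5), $N/\lambda=o_P(1)$ on $E\cap F$.

Finally, substitute (A-6) into (A-4) with $g_i=X_{i,*}^k$:

$$
\sum_i\psi_i(\hat t)X_{i,*}^k=\lambda\{\gamma_\omega^Ts+o_P(1)\}.
$$

This contradicts (A-3), so $\mathbb P(E\cap F)\to0$. Letting $I'\uparrow I$ gives $\limsup\Pi\le\kappa/I$.

**Proof of Theorem 6: attainment.** Assume $\kappa>0$. Fix $I'>I$ and $f\in(0,1]$ with $fI'<\kappa$. By Lemma 3, there is a block covariance $S_0$ with positive index and divergence below $I'$. Let $Q$ be the design law with the first $m'=\lfloor fm\rfloor$ blocks changed to $N(0,S_0)$. Multiply the logistic loss by

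$$
w(x)=\min\{(dQ/dP)(x),\ e^{m'I'}\}.
$$

This weight is bounded and positive, so FA holds.

By Chernoff's inequality, the truncation has $Q$-probability at most $e^{-cm}$. By the Cauchy–Schwarz inequality, $\mathbb E[w\tilde X_j\tilde X_l]-\mathbb E_Q[\tilde X_j\tilde X_l]\to0$ uniformly in $j,l$. The sample averages of $w\tilde X_j\tilde X_l$ and of the centered variables $we\tilde X_j$ have variances at most $Ce^{m'I'}/n\le e^{-c'm}$.

Both $p$ and $1/\delta$ are $e^{o(m)}$. Chebyshev's inequality and a union bound therefore give

$$
\max_{j,l}\Big|\sum_i\omega_i\tilde X_{ij}\tilde X_{il}-\mathbb E_Q[\tilde X_j\tilde X_l]\Big|=o_P(1),\qquad\max_j\Big|\sum_i\omega_ie_i\tilde X_{ij}\Big|=o_P(\delta).
$$

Let $k\le m'$. Here $h_i=1$, so uniformly in $j$ and in $t=O(\delta)$,

$$
\sum_i\psi_i(t)\tilde X_{ij}=\tfrac14\mathbb E_Q[\tilde X_jZ^T](\theta-t)+o_P(\delta).
$$

Take $\lambda=\varepsilon\delta$. Minimize the normalized empirical loss plus $\lambda s^Tb$ over the intercept and the active coordinates. By convexity and the last display, with probability tending to one this problem has a minimizer

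$$
\hat t=\theta-4\lambda\,\big(0,(S_0)_{AA}^{-1}s\big)+o_P(\delta).
$$

For small fixed $\varepsilon$, its slopes have signs $s$ and it lies within $\rho$ of $\theta$. The score of $X_*^k$ has magnitude $\lambda\{1-\eta_{(s,0)}(S_0)\}+o_P(\delta)$. All other inactive scores are $o_P(\delta)$. Thus (A-3) holds, and $\hat t$, extended by zeros, minimizes (1).

By symmetry this conclusion is uniform over $k\le m'$, so $\liminf\Pi\ge f$. Letting $I'\downarrow I$ and $f\uparrow\min\{1,\kappa/I\}$ completes the proof. ∎
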